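\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{R}}
\newcommand{\Sm}{\mathcal{S}}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{On the Non-Uniqueness of Smooth Motions of a Rod with Duhem Hysteresis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the wave equation for a rod whose stress is the output of a Duhem hysteresis operator with smooth, positive slope functions. We prove that $C^\infty$ motions from a uniform state of rest are determined by the distributed load if and only if the operator is memoryless from that state. In every other case we construct a $C^\infty$ load under which the rod has two $C^\infty$ motions on a common finite time interval. Both satisfy the energy inequality when the operator is clockwise, as it is for the Dahl model. When the two slopes are locally constant and different, we also construct Lipschitz initial data for which the unloaded rod has a continuum of solutions satisfying the Lax and entropy conditions.
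\end{abstract}
\end{frontmatter}

\section{Introduction}
Friction and plastic deformation are often modelled by a Duhem operator $\Phi:u\mapsto y$, in which $y$ changes with slope $f_1(y,u)$ when $u$ increases and with slope $f_2(y,u)$ when $u$ decreases \cite{OH,VIS}. The usual test of physical consistency is the clockwise (CW) dissipation inequality
\begin{equation}\label{cw}
\frac{\mathrm d}{\mathrm dt}H(y(t),u(t))\le y(t)\dot u(t),\qquad H\ge0 .
\end{equation}
Ouyang, Andrieu and Jayawardhana \cite{OAJ} constructed such a storage function $H$ under a sign condition on $f_1-f_2$, and used it to analyze a mass subject to Dahl friction. Further results on lumped systems can be found in \cite{OJ,MM}.

In this paper we consider the distributed version of that mechanical system, a rod with strain $u$, velocity $v$, stress $y$ and load $b$:
\begin{equation}\label{rod}
u_t=v_x,\qquad v_t=y_x+b,\qquad y_t=f_1(y,u)(u_t)_++f_2(y,u)(u_t)_- .
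\end{equation}
Inequality \eqref{cw} bounds the energy of the rod just as it does for a single mass. An input-output theory also needs the load to determine the motion, and this is the question that we address.

For Prandtl--Ishlinskii operators, uniqueness follows from monotonicity \cite{KRE}, a property related to Drucker's postulate \cite{DRU}. Duhem operators generally violate this postulate. For this reason Sandler \cite{SAN} questioned in 1978 the uniqueness and stability of endochronic plasticity, whose simplest one-dimensional form is the Dahl model; see also \cite{HSI}. Multiple solutions were later exhibited in non-associated plasticity \cite{SR,PBB}, and waves in a piecewise linear hypoplastic medium were studied in \cite{GSS}. In the examples known to us the strain rate has jumps. One could therefore hope to restore uniqueness by an admissibility condition at the jumps.

Theorem \ref{thm1} shows that no such condition can succeed. Let $f_1,f_2$ be smooth and positive, and let the rod rest in a state where $f_1\ne f_2$. We construct a $C^\infty$ load, arbitrarily small and localized, under which the rod has two $C^\infty$ motions for a short time. This leads to a characterization: smooth motions from rest are unique for all smooth loads exactly when the operator acts as an elastic law. Proposition \ref{prop1} extends the construction to models with several internal variables.

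In Theorem \ref{thm2} we remove the load, for operators whose slopes are locally constant and different. The solutions are then only Lipschitz, but they are explicit, and their derivatives jump only across contact discontinuities and Lax shocks. For one-dimensional conservation laws with smooth flux, non-uniqueness has recently been obtained by convex integration, for continuous solutions \cite{CVY} and for bounded solutions with one entropy \cite{KRU,CI}. We do not use that method. Two ideas in Theorem \ref{thm1} have well-known precedents. Amplifying a wave through infinitely many stages which accumulate at the initial time is a feature of the counterexamples for linear equations with rough coefficients \cite{CJS}. Defining the force from one of the two solutions is a device used for forced fluid equations \cite{ABC}.

As an illustration of the mechanism, let $f_1=1$ and $f_2=1+\gamma$ with $\gamma>0$. Suppose that one motion has strain rate $P-n$, where $P,n\ge0$ and $Pn=0$, and that a second motion under the same load never unloads. The difference $\delta$ of their strain rates satisfies
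\begin{equation}\label{lin}
\delta_{tt}-\delta_{xx}=\gamma\, n_{xx},\qquad \delta=0\ \text{ for } t\le0 .
\end{equation}
The second motion is consistent if $P-n+\delta\ge0$. Away from the support of $n$ this can be arranged by choosing $P$. What remains is the condition
\[
\delta\ge n\quad\text{on }\supp n .
\]
Thus every unloading zone must lie under a wave crest emitted by the unloading zones themselves. Our main task is to construct a nonzero $C^\infty$ function $n$ with this property.

\section{Duhem operator and the hysteretic rod}
Throughout, smooth means $C^\infty$, $z_+:=\max\{0,z\}$ and $z_-:=\min\{0,z\}$. Let $D\subset\R^2$ be open and let $f_1,f_2:D\to(0,\infty)$ be smooth. The Duhem operator assigns to an absolutely continuous input $u$ the solution of
\begin{equation}\label{duhem}
\dot y=f_1(y,u)\dot u_++f_2(y,u)\dot u_-,\qquad y(0)=y_0,
\end{equation}
for as long as $(y,u)\in D$. As in \cite{OAJ}, we write $F:=(f_1-f_2)/2$.

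\begin{definition}
A \emph{smooth load} is a function $b\in C^\infty(\R\times(-\infty,T])$ which vanishes for $t\le0$ and for large $|x|$. A \emph{smooth motion from rest} at $(y_0,u_0)\in D$ under $b$ is a smooth triple $(u,v,y)$ on $\R\times(-\infty,T]$, with $(y,u)\in D$, which satisfies \eqref{rod} at every point and equals $(u_0,0,y_0)$ for $t\le0$ and for large $|x|$.
\end{definition}

If the operator satisfies \eqref{cw} in integrated form, then multiplying the second equation in \eqref{rod} by $v$ shows that every smooth motion obeys
\begin{equation}\label{energy}
\Big[\int_\R\Big(\tfrac12v^2+H(y,u)-H(y_0,u_0)\Big)\dd x\Big]_{t_1}^{t_2}\le\int_{t_1}^{t_2}\!\!\int_\R bv\dd x\dd t .
\end{equation}
We recall two standard models.

\subsection{Dahl model}
With stiffness $\rho>0$, saturation level $F_c>0$ and exponent $p\ge1$, the Dahl model \cite{DAH} is given on $D=(-F_c,F_c)\times\R$ by
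\[
f_1=\rho\,(1-y/F_c)^p,\qquad f_2=\rho\,(1+y/F_c)^p .
\]

\subsection{Bouc-Wen model}
With $\alpha>0$, $\zeta\neq0$ and $p\ge1$, the Bouc-Wen model \cite{WEN} is given by
\[
f_1=\alpha-\beta|y|^p-\zeta y|y|^{p-1},\qquad f_2=\alpha-\beta|y|^p+\zeta y|y|^{p-1}.
\]
We take for $D$ the set where $y\ne0$ and both slopes are positive.

\section{Main result}
The main theorem involves three objects: the traversing function $\omega_\Phi$, a margin operator $\M$ and an unloading pattern $n$. The first appears in the statement. The other two are used to build the motions.

\subsection{Traversing function $\omega_\Phi$}
Following \cite{OAJ}, the \emph{traversing function} through $(y_0,u_0)$ is the maximal solution in $D$ of
\[
\omega_\Phi(u_0)=y_0,\qquad
\omega_\Phi'(s)=\begin{cases}f_1(\omega_\Phi(s),s),&s>u_0,\\ f_2(\omega_\Phi(s),s),&s<u_0.\end{cases}
\]
It gives the response to monotone inputs. If $F(\omega_\Phi(s),s)=0$ for all $s$, then $\omega_\Phi$ solves both equations on its whole domain. It is then smooth, and uniqueness for \eqref{duhem} gives $y=\omega_\Phi(u)$ for every input starting at $u_0$. Otherwise, reversing a monotone input at a point where $F\ne0$ produces a different curve. Hence the vanishing of $F$ along $\omega_\Phi$ means exactly that the operator is memoryless from $(y_0,u_0)$.

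\subsection{Margin operator $\M$}
Put $\xi=t-x$ and $\eta=t+x$. For $\kappa>0$ and a smooth function $h$ supported in $\{\xi,\eta\ge0\}$, define
\[
\M h(\xi,\eta):=\int_{-\infty}^\eta h_\xi(\xi,s)\dd s+\int_{-\infty}^\xi h_\eta(s,\eta)\dd s-\kappa h(\xi,\eta).
\]
The two integrals are the right-moving and left-moving waves emitted by $h$. Since $\partial_t^2-\partial_x^2=4\partial_\xi\partial_\eta$, the solution of \eqref{lin} is $\delta=\frac\gamma4(\partial_\eta-\partial_\xi)^2\int^\xi\!\int^\eta n$. Therefore
\begin{equation}\label{margin}
\delta-n=\frac\gamma4\,\M n\qquad\text{when }\kappa=2+\frac4\gamma .
\end{equation}
For compactly supported $h$, we denote the outgoing right-moving wave by
\[
\W h(\xi):=\int_\R h_\xi(\xi,s)\dd s .
\]
The next lemma states that a crest of height one can be used to produce a crest which is twice as wide and arbitrarily high.

\begin{lemma}\label{lem1}
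For all $\kappa,G>0$ there is a smooth $h\ge0$, with compact support in $\big([2,3]\cup(\frac72,7)\big)\times(0,\infty)$, such that
\begin{description}
\item[(1)] $\mathbf 1_{[2,3]}(\xi)+\M h(\xi,\eta)>0$ on $\supp h$;
\item[(2)] $\W h\ge G$ on $[4,6]$.
\end{description}
\end{lemma}
Lemma \ref{lem1} is proved in \ref{appA}.

\subsection{Unloading pattern $n$}
Let $\mu:\R\to\R$ be smooth and nondecreasing, with $\mu(t)=0$ for $t\le0$ and $\mu(t)>0$ for $t>0$. For $m=1,2$, let $\Sm_m$ be the set of smooth functions $\phi$ on $\R\times(-\infty,T]$ such that
\[
|\partial^\alpha\phi(x,t)|\le C_{\alpha,q}\,\mu(t)^q\qquad\text{for every multi-index $\alpha$ and every }q\in(0,m).
\]

\begin{lemma}\label{lem2}
For every $\gamma>0$ there are a function $\mu$ as above and a smooth $n\ge0$, supported in $\{|x|\le t\}$, such that, with $\delta$ given by \eqref{lin},
\begin{description}
\item[(1)] $n>0$ at points arbitrarily close to the origin;
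\item[(2)] $\delta-n\ge2\mu$ on $\supp n$;
\item[(3)] $n,\delta,\mu\in\Sm_1$, with $T=1$.
\end{description}
\end{lemma}
Lemma \ref{lem2} is proved in \ref{appB}.

\subsection{Rod with non-unique smooth motions}
\begin{theorem}\label{thm1}
Let $f_1,f_2$ be smooth and positive on $D$, let $(y_0,u_0)\in D$, and let $\omega_\Phi$ be the traversing function through this point. The following are equivalent.
\begin{description}
\item[(U)] For every $T>0$ and every smooth load, \eqref{rod} has at most one smooth motion from rest at $(y_0,u_0)$.
\item[(E)] $F(\omega_\Phi(s),s)=0$ for all $s$ in the domain of $\omega_\Phi$.
\end{description}
Moreover, if $F(y_0,u_0)\ne0$, then for every $L>0$ there are $T>0$, a smooth load $b$, and two smooth motions from rest at $(y_0,u_0)$ under $b$ whose strains differ on $\R\times[0,\tau]$ for every $\tau\in(0,T]$. For $|x|\ge L$, the load vanishes and both motions equal $(u_0,0,y_0)$.
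\end{theorem}
Theorem \ref{thm1} is proved in \ref{appC}.

\begin{remark}
In the last assertion, all derivatives of the load and of the motions vanish at $t=0$. By decreasing $T$ they can be made arbitrarily small in any $C^k$ norm. The assertion also holds for a finite rod with clamped ends, because the motions are localized.

One load can even have a continuum of smooth motions. Place copies of the example on disjoint subintervals of a bounded interval. Start the $k$-th copy so shortly before $t=1$ that its load and its deviations from rest have $C^k$ norms at most $2^{-k}$ up to that time. Either motion can then be chosen in each copy.
\end{remark}

The construction can be described as follows. Weak unloading over a long time pushes a crest forward and radiates very little. We use it to compress a crest to width of order $1/N$ and height of order $N$. A short burst of unloading under this crest emits a comparable crest in the opposite direction. We then rebuild the first crest slightly further ahead and repeat, $N$ times in all. Unloading under the $N$ emitted crests produces waves which add up to a single crest of area of order $\sqrt N$. This is the gain in Lemma \ref{lem1}. Rescaled copies of this stage, each fed by a smaller one, accumulate at the origin. Their amplitudes decrease faster than any power of the scale, so the pattern is smooth and the state dependence of $f_1,f_2$ is a negligible perturbation.

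The construction does not require the state of the operator to be scalar. Consider the generalized Duhem model \cite{OH}
\begin{equation}\label{multi}
z_t=f_1(z,u)(u_t)_++f_2(z,u)(u_t)_-,\qquad y=\Psi(z,u),\qquad z\in\R^m .
\end{equation}

\begin{proposition}\label{prop1}
Let $f_1,f_2,\Psi$ be smooth near $(z_0,u_0)$. Suppose that the moduli $k_i:=\Psi_u+\Psi_z\cdot f_i$, $i=1,2$, are positive and different at $(z_0,u_0)$. Then the last assertion of Theorem \ref{thm1} holds for the rod with the law \eqref{multi}, starting from rest at $(z_0,u_0)$.
\end{proposition}
\begin{proof}
Let $Z'=f_1(Z,s)$, $Z(u_0)=z_0$, and put $\omega(s):=\Psi(Z(s),s)$, so that $\omega'(u_0)=k_1(z_0,u_0)$. Steps 1--4 of \ref{appC} use two facts about the law. First, a nondecreasing strain gives $z=Z(u)$ and $y=\omega(u)$. Second, a strain rate $P-n$, with smooth $P,n\ge0$ and $Pn=0$, gives a smooth state satisfying $y_t=k_1P-k_2n$. Both hold for \eqref{multi}, so those steps apply with $k_i$ in place of the scalar slopes.
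\end{proof}

\subsection{Rod without load}
Suppose now that $b=0$ and that $f_1=c_1^2$ and $f_2=c_2^2$ near $(y_0,u_0)$, with constants $c_1,c_2>0$. If $v$ and $y$ are Lipschitz, then $w:=v_x$ and $a:=v_t$ satisfy
\begin{equation}\label{psys}
w_t=a_x,\qquad a_t=g(w)_x,\qquad g(w):=c_1^2w_++c_2^2w_- .
\end{equation}
A jump in a solution of \eqref{psys} is a \emph{contact} if both states lie in $\{w\ge0\}$ or both lie in $\{w\le0\}$. It is a \emph{Lax shock} if it is faster than the sound speed ahead of it and slower than the sound speed behind it. The natural entropy inequality for \eqref{psys} is
\begin{equation}\label{entropy}
\tfrac12\big(a^2+wg(w)\big)_t-\big(ag(w)\big)_x\le0 .
\end{equation}

\begin{theorem}\label{thm2}
Let $f_1=c_1^2$ and $f_2=c_2^2$ near $(y_0,u_0)$, with positive constants $c_1\ne c_2$, and let $b=0$. There are initial data, with $u(\cdot,0)=u_0$ and $(v,y)(\cdot,0)$ arbitrarily close to $(0,y_0)$ in $W^{1,\infty}(\R)$, for which \eqref{rod} has a continuum of solutions on $\R\times[0,\infty)$ with the following properties.
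\begin{description}
\item[(1)] $v$ and $y$ are Lipschitz, $u=u_0+\int_0^tv_x\dd\tau$, and \eqref{rod} holds almost everywhere.
\item[(2)] $(w,a)$ is constant on each of countably many polygons which fill the half-plane up to a null set. Each jump across a common side is a contact or a Lax shock.
\item[(3)] Inequality \eqref{entropy} holds in distributions, including its initial-data term.
\end{description}
\end{theorem}
Theorem \ref{thm2} is proved in \ref{appD}.

\section{Examples}
\subsection{The Dahl and Bouc-Wen rods}
For the Dahl model, $F$ vanishes only on the line $y=0$, and every traversing function is strictly increasing. Thus {\bf(U)} fails at every state in $D$, including the stress-free state. If $y_0\ne0$, the motions can separate immediately. For $p=1$ the storage function found in \cite{OAJ} is
\[
H=\frac{F_c}{\rho}|y|-\frac{F_c^2}{\rho}\ln\Big(1+\frac{|y|}{F_c}\Big),
\]
and both motions satisfy \eqref{energy} with this $H$.

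For the Bouc-Wen model, $F=-\zeta y|y|^{p-1}$ has no zero in $D$, so the motions can separate immediately from every state in $D$. More generally, hypothesis {\bf(A)} of \cite[Theorem 1]{OAJ} requires $F<0$ above the anhysteresis curve. For smooth positive slopes, the hypothesis used there to prove dissipativity therefore implies non-uniqueness at all these states.

\subsection{Viscous and lumped approximations}
Let $(u^i,v^i,y^i)$, $i=1,2$, be the two motions in Theorem \ref{thm1}. Consider the rod with Kelvin--Voigt damping $d>0$,
\[
v_t=y_x+dv_{xx}+\tilde b .
\]
The $i$-th motion solves this equation with $\tilde b=b-dv^i_{xx}$. The two loads differ by $O(d)$ in every $C^k$ norm, while the difference of the strains does not depend on $d$. Hence the dependence of the strain in $L^1$ on the load in $C^k$ has no modulus of continuity which is uniform as $d\to0$.

The same happens for a chain of masses with spacing $\ell$, joined by Duhem elements:
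\[
\dot u_k=\frac{v_{k+1}-v_k}{\ell},\qquad \dot v_k=\frac{y_k-y_{k-1}}{\ell}+b_k,\qquad y_k=\Phi(u_k).
\]
Take $u_k=u^i(k\ell,t)$, $y_k=y^i(k\ell,t)$ and $v_k=\ell\sum_{j<k}\dot u_j$. These functions solve the chain equations with loads $b_k=b(k\ell,t)+O(\ell)$, uniformly in $k$ and $t$. Thus loads which differ by $O(\ell)$ produce strains whose distance in the supremum norm stays bounded away from zero.

\section{Conclusion}
We have characterized the Duhem operators with smooth positive slopes for which a smooth load determines the smooth motion of a rod from rest: they are those which are memoryless from the initial state. In particular, neither CW dissipativity nor a condition on shocks gives uniqueness. The loads in Theorem \ref{thm1} are special, and we make no claim about generic loads or boundary forcing. Without a load, we have proved non-uniqueness of admissible solutions for locally constant slopes. Whether this also occurs for the unloaded Dahl rod remains open.

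\appendix
\section{Proof of Lemma \ref{lem1}}\label{appA}
\begin{proof}
Fix a smooth function $\beta$ with support $[0,1]$ and integral $1$, such that $0\le\beta\le2$, $\beta$ is nondecreasing on $[0,\frac13]$, and $\beta\ge1$ on $[\frac13,\frac23]$. Let $B:=\max|\beta'|$. By the mean value theorem, $\beta'\ge\frac32$ on some interval $[s_0,s_0+s_1]\subset(0,1)$ with $s_1>0$. We write
\[
\beta_{a,\ell}(s):=\ell^{-1}\beta\big((s-a)/\ell\big),\qquad \bar g(s):=\int_{-\infty}^sg .
\]

A \emph{move} is a product $g(\xi)k(\eta)$ of nonnegative functions in $C_c^\infty(\R)$ with $\int k=1$. It satisfies $\W(gk)=g'$ and
\begin{gather}
\M(gk)=g'\bar k+\bar gk'-\kappa gk,\label{move}\\
|\M(gk)|\le\|g'\|_\infty+\|g\|_1\|k'\|_\infty+\kappa\|g\|_\infty\|k\|_\infty .\label{movebound}
\end{gather}
We build $h$ as a finite sum of moves. Such a sum is \emph{admissible} if it satisfies {\bf(1)}, and its \emph{profile} is $R:=\mathbf 1_{[2,3]}+\W h$. The empty sum is admissible.

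A new move is \emph{late} if $\supp k$ lies strictly to the right of $0$ and of the $\eta$-supports of all previous moves. In that case $\M(gk)=0$ on $\supp h$ by \eqref{move}, and $\mathbf 1_{[2,3]}+\M h=R$ on $\supp(gk)$. So a late move preserves admissibility if
\begin{equation}\label{late}
R+\M(gk)>0\quad\text{on }\supp(gk),
\end{equation}
and it changes the profile to $R+g'$.

Suppose that both $R$ and $R+g'$ have a positive lower bound on $\supp g$. Then so does their convex combination $R+g'\bar k$. For $k=\beta_{a,\Lambda}$ the other two terms in \eqref{move} are $O(1/\Lambda)$. Hence, for large $a$ and $\Lambda$, the move is late and \eqref{late} holds. We call this a \emph{slow move}.

\medskip\noindent\emph{Step 1: emitting $N$ crests.}
Let $N\ge4$ be an integer, $\ell:=1/(2N)$ and $a_i:=\frac52-i\ell$ for $1\le i\le N$. Define
\[
R_i:=\mathbf 1_{[2,3]}+\tfrac18\big(\beta_{a_i,\ell}-\beta_{5/2,1/2}\big).
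\]
Then $R_i\ge\frac12$ on $[2,3]$, and $R_i\ge1+1/(8\ell)$ on the middle third of $[a_i,a_i+\ell]$. A slow move with $g=\frac18(\bar\beta_{a_1,\ell}-\bar\beta_{5/2,1/2})\ge0$ takes the empty sum to a sum with profile $R_1$.

Fix $\epsilon>0$, independent of $N$, such that
\[
32\epsilon(B+\kappa)\le1,\qquad 16\epsilon\le\int_{2/3}^1\beta .
\]
When the profile is $R_i$, append the move $g_ik_i$, where
\[
g_i(\xi):=\epsilon\beta\big(3(\xi-a_i)/\ell-1\big),\qquad k_i:=\beta_{e_i,\ell},
\]
and $e_i$ is so large that the move is late. The support of $g_i$ is the middle third of $[a_i,a_i+\ell]$, and $\|g_i\|_1=\epsilon\ell/3$. The right side of \eqref{movebound} is at most $4\epsilon(B+\kappa)/\ell\le1/(8\ell)$. Thus \eqref{late} holds, and the new profile $R_i+g_i'$ is at least $\frac12$ on $[2,3]$.

If $i<N$, follow this by a slow move with
\[
g=\tfrac18\big(\bar\beta_{a_{i+1},\ell}-\bar\beta_{a_i,\ell}\big)-g_i ,
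\]
which produces the profile $R_{i+1}$. Here $g\ge0$, because its first term is nonnegative and on $\supp g_i$ is at least $\frac18\int_{2/3}^1\beta\ge2\epsilon\geq g_i$.

We obtain an admissible sum $h$, supported in $2\le\xi\le3$, whose moves have disjoint $\eta$-supports. For $\xi>3$ and $\eta\in e_i+\ell[s_0,s_0+s_1]$, formula \eqref{move} gives
\begin{equation}\label{crests}
\M h(\xi,\eta)=\|g_i\|_1k_i'(\eta)\ge\frac{\epsilon}{2\ell}=\epsilon N .
\end{equation}

\medskip\noindent\emph{Step 2: combining the crests.}
Let
\[
k:=\frac1N\sum_{i=1}^N\beta_{e_i+s_0\ell,\,s_1\ell},\qquad p:=\epsilon_1\beta_{25/4,\,1/\sqrt N}.
\]
Then $\|k\|_\infty\le4/s_1$ and $\|k'\|_\infty\le4BN/s_1^2$. By \eqref{movebound},
\[
|\M(pk)|\le\epsilon_1N\big(B+4B/s_1^2+8\kappa/s_1\big)\le\epsilon N/2
\]
for a suitable $\epsilon_1>0$ independent of $N$. Choose a smooth $p_0\ge0$ with compact support in $(\frac72,7)$ and $p_0'>0$ on $[\frac{15}4,\frac{27}4]$, so small that $|\M(p_0k)|<\epsilon N/2$.

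Now add the move $(p+p_0)k$. It is not late, but its contribution to $\M$ vanishes for $\xi\le3$, and \eqref{crests} holds on its support. The sum therefore remains admissible. Its profile for $\xi>3$ is $p'+p_0'$.

\medskip\noindent\emph{Step 3: spreading the new crest.}
Let $\xi_*:=\frac{25}4+\frac1{3\sqrt N}$. We have $p'\ge0$ on $(-\infty,\xi_*]$ and $p(\xi_*)\ge\epsilon_1\sqrt N$. Hence there is a smooth $\chi$ with $0\le\chi\le1$, supported in $(\frac{25}4,\xi_*)$, such that
\[
m:=\int\chi p'\ge\epsilon_1\sqrt N/2 .
\]
Choose a smooth $\psi\ge0$, supported in $[\frac{15}4,\frac{25}4]$, with $\int\psi=1$ and $\psi\ge\frac13$ on $[4,6]$. The function $g:=m\bar\psi-\overline{\chi p'}$ is nonnegative and supported in $[\frac{15}4,\xi_*]$. On this interval the current profile is positive, and so is
\[
p'+p_0'+g'=(1-\chi)p'+p_0'+m\psi .
\]
A slow move with this $g$ gives an admissible sum with $\W h\ge\epsilon_1\sqrt N/6$ on $[4,6]$. Taking $N$ large proves {\bf(2)}.
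\end{proof}

\section{Proof of Lemma \ref{lem2}}\label{appB}
\begin{proof}
Take $\kappa=2+4/\gamma$. For each integer $G\ge2$, fix a function $h_G$ from Lemma \ref{lem1}. The function $\mathbf 1_{[2,3]}+\M h_G$ is continuous on $\supp h_G$, so it has a positive minimum there. Choose integers $G_j\ge2$, for $j\ge j_0$, which tend to infinity so slowly that
\begin{gather*}
G_j\le j,\qquad\|h_{G_j}\|_{C^{G_j}}\le j,\\
\eta\le j\quad\text{and}\quad\mathbf 1_{[2,3]}+\M h_{G_j}\ge1/j\quad\text{on }\supp h_{G_j}.
\end{gather*}
Put $A_{j_0}:=1$ and $A_{j+1}:=A_j/G_{j+1}$. Then
\begin{equation}\label{Aj}
\frac{A_j}{j+1}\le A_{j+1}\le\frac{A_j}2,\qquad C^jA_j\to0\quad\text{for every }C>0 .
\end{equation}
With $t_j:=(2/3)^j$, define
\[
n_j:=A_j\,h_{G_j}\big(2^j\xi,\,2^j(\eta-2t_j)\big),\qquad n:=\sum_{j\ge j_0}n_j .
\]
We take $j_0$ so large that $(j+7)2^{-j}<t_j$ for $j\ge j_0$. Then both $\eta/2$ and $t=(\xi+\eta)/2$ lie in $(t_j,t_{j-1})$ on $\supp n_j$. Since $\|n_j\|_{C^r}\le C_r\,j\,2^{rj}A_j$, the series converges in every $C^r$. Thus $n$ is smooth, its support consists of the origin and the sets $\supp n_j$, and {\bf(1)} holds.

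We next evaluate $\M n$ on $\supp n_j$. The operator $\M$ commutes with translations and with simultaneous dilations of $\xi$ and $\eta$. As the $\eta$-supports are disjoint and ordered, on $\supp n_j$ we have
\[
\M n_i=0\quad(i<j),\qquad \M n_i=A_i\,\W h_{G_i}(2^i\xi)\quad(i>j).
\]
Here $2^j\xi\in[2,3]\cup(\frac72,7)$, and $\W h_{G_i}$ vanishes on $[7,\infty)$. So the terms with $i\ge j+2$ vanish. The term with $i=j+1$ vanishes if $2^j\xi>\frac72$, and is at least $A_{j+1}G_{j+1}=A_j$ if $2^j\xi\in[2,3]$. Adding the term $i=j$ and using \eqref{margin}, we get
\begin{equation}\label{gap}
\delta-n\ge\frac{\gamma A_j}{4j}\quad\text{on }\supp n_j .
\end{equation}

Let $\vartheta$ be smooth and nondecreasing, with $\vartheta=0$ on $(-\infty,0]$ and $\vartheta=1$ on $[1,\infty)$. Set
\[
\mu(t):=\sum_{j\ge j_0}\frac{\gamma A_j}{16j}\,\vartheta\Big(\frac{t-t_j}{t_{j-1}-t_j}\Big).
\]
By \eqref{Aj}, this series converges in every $C^r$, and
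\begin{equation}\label{mu}
\frac{\gamma A_j}{16(j+1)^2}\le\mu(t)\le\frac{\gamma A_j}{8j}\qquad\text{for }t_j\le t\le t_{j-1}.
\end{equation}
The upper bound and \eqref{gap} give {\bf(2)}.

For $t_j\le t\le t_{j-1}$, the derivatives of $n$ and $\mu$ of order at most $r$ are bounded by $C_r\,j\,2^{rj}A_j$. By \eqref{Aj} and the lower bound in \eqref{mu}, this is at most $C_{r,q}\,\mu(t)^q$ for each $q\in(0,1)$. For $t\ge t_{j_0-1}$, $\mu$ is a positive constant. Hence $n,\mu\in\Sm_1$. Finally, d'Alembert's formula gives
\[
|\partial^\alpha\delta(x,t)|\le\frac{\gamma t^2}2\sup_{\tau\le t}\|\partial^\alpha n_{xx}(\cdot,\tau)\|_\infty .
\]
Since $\mu$ is nondecreasing, $\delta\in\Sm_1$.
\end{proof}

\section{Proof of Theorem \ref{thm1}}\label{appC}
\begin{proof}
We first prove the last assertion. Changing the signs of $u,v,y,b$ interchanges the two slopes, so we may assume $f_1<f_2$ at the initial state. With $k=f_1(y_0,u_0)$, replace $(t,v,y,b)$ by $(\sqrt k\,t,v/\sqrt k,y/k,b/k)$. After a translation we then have
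\[
(y_0,u_0)=(0,0),\qquad f_1(0,0)=1,\qquad f_2(0,0)=1+\gamma,\quad\gamma>0 .
\]
Let $\omega$ solve $\omega'=f_1(\omega,s)$, $\omega(0)=0$, on a two-sided neighborhood of $0$. Take $n,\delta,\mu$ from Lemma \ref{lem2}. The time $T\le\min\{1,L/8\}$ will be decreased finitely many times.

We use the following properties of the spaces $\Sm_m$. They are stable under differentiation and under multiplication by smooth functions whose derivatives of all orders are bounded. Since $\mu$ is nondecreasing, they are stable under integration in time and under the forward solution operator of $\partial_t^2-\partial_x^2$. A product of two elements of $\Sm_1$ lies in $\Sm_2$. A smooth function vanishing at the origin, evaluated at elements of $\Sm_1$, lies in $\Sm_1$ for small $T$.

\medskip\noindent\emph{Step 1: the first strain field.}
Choose a smooth $\varphi$ with $\varphi(s)\ge(\frac32-s)_+$, and with equality outside $(1,2)$. Define
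\[
P:=\mu\,\varphi\Big(\frac{\delta-n}{\mu}\Big)\quad(t>0),\qquad P:=0\quad(t\le0).
\]
By Lemma \ref{lem2}{\bf(3)}, the quotient $(\delta-n)/\mu$ and each of its derivatives are $O(\mu^{-\epsilon})$ for every $\epsilon>0$. It follows that every derivative of $P$ is $O(\mu^q)$ for every $q\in(0,1)$. Hence $P$ is smooth across $t=0$ and $P\in\Sm_1$. By Lemma \ref{lem2}{\bf(2)} and the choice of $\varphi$,
\begin{equation}\label{P}
P\ge0,\qquad Pn=0,\qquad P-n+\delta\ge\tfrac32\mu .
\end{equation}

Let $u^1,y^1$ vanish for $t\le0$ and solve
\begin{equation}\label{first}
u^1_t=P-n,\qquad y^1_t=f_1(y^1,u^1)P-f_2(y^1,u^1)n .
\end{equation}
By \eqref{P}, $(u^1_t)_+=P$ and $(u^1_t)_-=-n$, so $y^1$ is the Duhem output of $u^1$. Equation \eqref{first} is a smooth ordinary differential equation with parameter $x$, and its coefficients do not depend on $x$ for $|x|\ge t$. For small $T$ its solution is therefore smooth with bounded derivatives. Then \eqref{first} shows that $u^1,y^1\in\Sm_1$.

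Put $e:=\omega(u^1)-y^1\in\Sm_1$. At a point with $|x|\ge t$ no unloading has yet occurred, so $e=0$ there. Moreover,
\begin{multline}\label{et}
e_t-\gamma n=\big(\omega'(u^1)-f_1(y^1,u^1)\big)P\\
+\big(f_2(y^1,u^1)-\omega'(u^1)-\gamma\big)n\in\Sm_2,
\end{multline}
because both coefficients vanish at $(y^1,u^1)=(0,0)$.

\medskip\noindent\emph{Step 2: the difference of the motions.}
Consider
\begin{equation}\label{diff}
U_t=V_x,\qquad V_t=\big(\omega(u^1+U)-\omega(u^1)+e\big)_x,\qquad (U,V)|_{t=0}=0 .
\end{equation}
This quasilinear system has the positive symmetrizer $\operatorname{diag}(\omega'(u^1+U),1)$. Its coefficients are smooth with bounded derivatives for small $U$, and its lower-order term has compact support in $x$. By the local existence theorem for symmetric hyperbolic systems (\cite{KAT}, \cite[Chapter 2]{MAJ}), there is $T>0$ such that \eqref{diff} has a smooth solution which lies in $C([0,T];H^r(\R))$ for all $r$.

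With $K:=\int_0^1\omega'(u^1+sU)\dd s$, the solution satisfies the linear system
\[
U_t=V_x,\qquad V_t=(KU+e)_x .
\]
The function $K$ has bounded derivatives, and $\frac14\le K\le4$ for small $T$. By finite speed of propagation, $U$ and $V$ are supported in $|x|\le2t$. The linear energy estimate gives
\[
\|(U,V)(\cdot,t)\|_{H^r}\le C_r\int_0^t\|e(\cdot,\tau)\|_{H^{r+1}}\dd\tau\le C_{r,q}\,\mu(t)^q,\qquad 0<q<1 .
\]
We use Sobolev's inequality for the $x$-derivatives and the equations for the $t$-derivatives. It follows that $U$ and $V$, extended by zero to $t<0$, belong to $\Sm_1$. Consequently $K-1\in\Sm_1$.

\medskip\noindent\emph{Step 3: the second strain field never unloads.}
By \eqref{lin} and \eqref{et}, the function $E:=U_t-\delta$ satisfies
\[
E_{tt}-E_{xx}=\big[\big((K-1)U\big)_t+e_t-\gamma n\big]_{xx}\in\Sm_2
\]
and vanishes for $t\le0$. Hence $E\in\Sm_2$, and $|E|\le C\mu^{3/2}\le\mu/2$ for small $T$. For $u^2:=u^1+U$, \eqref{P} gives
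\[
u^2_t=P-n+\delta+E\ge\mu\ge0 .
\]
The Duhem output of $u^2$ is therefore $y^2:=\omega(u^2)$. The difference $Y:=y^2-y^1=KU+e$ is supported in $|x|\le2t$, and $V_t=Y_x$.

\medskip\noindent\emph{Step 4: localization and the load.}
Choose smooth $\chi,\psi_1,\psi_2\ge0$ with disjoint supports in $(-L,L)$, such that $\chi=1$ on $[-L/2,L/2]$ and $\int\psi_1=\int\psi_2=1$. Set
\[
\hat P:=\chi P+\psi_1\int_\R n\dd x,\qquad \hat n:=n+\psi_2\int_\R\chi P\dd x .
\]
These functions are smooth and nonnegative, $\hat P\hat n=0$, and $\int(\hat P-\hat n)\dd x=0$. They equal $P$ and $n$ for $|x|\le L/2$. Define $\hat u,\hat y$ by \eqref{first} with $\hat P,\hat n$ in place of $P,n$, decreasing $T$ if necessary, and put
\[
\hat v(x,t):=\int_{-\infty}^x\hat u_t(s,t)\dd s,\qquad b:=\hat v_t-\hat y_x .
\]
Then $b$ is a smooth load, $(\hat u,\hat v,\hat y)$ is a smooth motion from rest under $b$, and all four functions vanish for $|x|\ge L$.

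The triple $(\hat u+U,\hat v+V,\hat y+Y)$ satisfies the first two equations of \eqref{rod} with the same $b$. Its strain and stress are $(u^2,y^2)$ for $|x|\le L/2$ and $(\hat u,\hat y)$ for $|x|\ge L/4$. So it also satisfies the third equation. Wherever $n>0$, the strain rate of the first motion is negative and that of the second is nonnegative. By Lemma \ref{lem2}{\bf(1)}, this proves the last assertion.

\medskip\noindent\emph{Step 5: {\bf(U)} implies {\bf(E)}.}
Suppose that $F(\omega_\Phi(u_*),u_*)\ne0$. By the above and by symmetry we may assume $u_*>u_0$. Choose smooth $p_1,p_2\ge0$ with disjoint compact supports and equal integrals. We require that $p_1\le u_*-u_0$, with equality on $[-2,2]$, and that $p_2$ is so small that $u_0-p_2$ stays in the domain of $\omega_\Phi$. With $\vartheta$ as in \ref{appB}, let
\[
u=u_0+\vartheta(t)\big(p_1(x)-p_2(x)\big),\quad y=\omega_\Phi(u),\quad v=\int_{-\infty}^xu_t,\quad b=v_t-y_x .
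\]
The strain is monotone in time at each $x$, so $y$ is its Duhem output. It is smooth, because each branch of $\omega_\Phi$ is smooth up to $u_0$ and the supports of $p_1,p_2$ are disjoint. For $t\ge1$ and $|x|<2$, the rod rests without load in the state $(\omega_\Phi(u_*),u_*)$. Insert there the load and the two motions constructed above, with $L=1$ and starting time $1$. This contradicts {\bf(U)}.

\medskip\noindent\emph{Step 6: {\bf(E)} implies {\bf(U)}.}
By Section 3.1, $\omega_\Phi$ is smooth and every motion has $y=\omega_\Phi(u)$. The difference of two smooth motions under the same load thus satisfies $U_t=V_x$ and $V_t=(KU)_x$, with $K$ smooth and positive. Then
\[
\frac{\mathrm d}{\mathrm dt}\int(KU^2+V^2)\dd x=\int K_tU^2\dd x ,
\]
and Gronwall's lemma gives $U=V=0$.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{appD}
\begin{proof}
By a change of signs we may assume $c_1>c_2$. We describe a state of \eqref{psys} by
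\[
(r,s):=(a+z,\,a-z),\qquad z:=c_1w_++c_2w_- .
\]
In $\{r\ge s\}$ the system is linear with speed $c_1$, and in $\{r\le s\}$ it is linear with speed $c_2$. Within either half-plane, a jump of $r$ alone is a left-moving contact and a jump of $s$ alone is a right-moving contact. Contacts satisfy \eqref{entropy} with equality.

\medskip\noindent\emph{Step 1: two families of shocks.}
For $m\in\mathbb Z$, let
\[
\lambda:=\frac{(c_1+c_2)^2}{4c_1c_2},\qquad\theta_m:=\frac{\lambda^m}{1+\lambda^m},\qquad p:=\theta_m,\qquad q:=1-\theta_{m+1},
\]
so that $(1-p)(1-q)=\lambda pq$. From the left state $(0,\theta_m)$ to the right state $(1,\theta_{m+1})$, the jumps are
\[
2[a]=2-p-q,\qquad 2[w]=q/c_1+p/c_2,\qquad 2[g]=c_1q+c_2p .
\]
Both $4[a]^2$ and $4[w][g]$ equal $(p+q)^2+4(\lambda-1)pq$. The Rankine--Hugoniot conditions therefore hold with velocity $-\sigma_m$, where $\sigma_m>0$ and
\[
\sigma_m^2=c_1c_2\,\frac{c_1q+c_2p}{c_2q+c_1p}\in(c_2^2,c_1^2).
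\]
From the right state $(\theta_{m+1},1)$ to the left state $(\theta_m,0)$, the same formulas hold with $p,q$ interchanged and the sign of $[a]$ reversed. This gives a jump with velocity $\sigma_m':=c_1c_2/\sigma_m$.

In both cases $w<0$ ahead of the jump and $w>0$ behind it, so both are Lax shocks. A shock of speed $\sigma$ contributes $\frac12\sigma(c_1^2-c_2^2)w_{\rm ahead}w_{\rm behind}<0$ per unit time to the left side of \eqref{entropy}.

\medskip\noindent\emph{Step 2: the states.}
We use cells $(k,l)$ with $k\le-2$ and $l\le-1$. The cell $(k+1,l)$ will lie to the right of $(k,l)$, across a left-moving front. The cell $(k,l+1)$ will lie to its left, across a right-moving front. With $m=i-j$, the states $(r,s)$ are
\[
\begin{array}{c|ccc}
 & k=3i & k=3i+1 & k=3i+2\\ \hline
l=3j & (\theta_m,\theta_m) & (0,\theta_m) & (1,\theta_{m+1})\\
l=3j+1 & (\theta_m,1) & (0,1) & (1,1)\\
l=3j+2 & (\theta_{m-1},0) & (0,0) & (1,0)
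\end{array}
\]
Any two neighbors are joined by a contact or by a shock from Step 1. The speeds are as follows.
\begin{itemize}
\item From $(k,l)$ to $(k+1,l)$, the speed is $c_2$ if $l=3j+1$ and $c_1$ if $l=3j+2$. If $l=3j$, it is $c_2,\sigma_m,c_1$ for $k=3i,3i+1,3i+2$, respectively.
\item From $(k,l)$ to $(k,l+1)$, the speed is $c_2$ if $k=3i+1$ and $c_1$ if $k=3i+2$. If $k=3i$, it is $c_2,\sigma'_{m-1},c_1$ for $l=3j,3j+1,3j+2$, respectively.
\end{itemize}

\medskip\noindent\emph{Step 3: the sides of the cells.}
Let $X_{k,l}$ be the duration of the front between $(k-1,l)$ and $(k,l)$, and let $Y_{k,l}$ be that of the front between $(k,l-1)$ and $(k,l)$. These are the two lower sides of the cell $(k,l)$. Denote their speeds by $\alpha,\beta$, and the speeds of the opposite sides by $\alpha^+,\beta^+$. The four sides close up if and only if
\begin{equation}\label{close}
X_{k+1,l}-X_{k,l}=Y_{k,l+1}-Y_{k,l}=\frac{(\alpha-\alpha^+)X_{k,l}+(\beta-\beta^+)Y_{k,l}}{\alpha^++\beta^+}.
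\end{equation}

We look for a solution with $X_{3i,3j}=Y_{3i,3j}=d_{i,j}$. Along the row $l=3j$, equation \eqref{close} multiplies $X$ successively by
\[
\frac{c_1}{c_2},\qquad\frac{2c_2}{c_2+\sigma_m},\qquad\frac{c_1+\sigma_m}{2c_1}.
\]
The same holds for $Y$ along the column $k=3i$, with $\sigma'_{m-1}$ in place of $\sigma_m$. Writing $\nu(\sigma):=(c_1+\sigma)/(c_2+\sigma)$, we therefore need
\[
d_{i+1,j}=\nu(\sigma_{i-j})\,d_{i,j},\qquad d_{i,j+1}=\nu(\sigma'_{i-j-1})\,d_{i,j}.
\]
These recursions are compatible, because $\nu(\sigma_m)\nu(\sigma_m')=c_1/c_2$ for every $m$. They have a unique solution with $d_{0,0}=\epsilon>0$. All the factors exceed $\varrho:=2c_1/(c_1+c_2)>1$, so
\[
0<d_{i,j}\le\epsilon\varrho^{\,i+j}\qquad(i,j\le0).
\]
This defines positive durations $X_{k,l}$ for $3\mid l$ and $Y_{k,l}$ for $3\mid k$.

If $3\nmid l$ then $\alpha=\alpha^+$, and if $3\nmid k$ then $\beta=\beta^+$. So the right side of \eqref{close} involves only durations already defined, and it is $O(\epsilon\varrho^{\,i+j})$. We define the remaining durations by summing these increments, with
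\[
\lim_{l\to-\infty}Y_{k,l}=\varrho^{\,i}\quad(3\nmid k),\qquad\lim_{k\to-\infty}X_{k,l}=\varrho^{\,j}\quad(3\nmid l).
\]
They equal $\varrho^{\,i}(1+O(\epsilon))$ and $\varrho^{\,j}(1+O(\epsilon))$, uniformly in the indices. For all small $\epsilon$, we thus have a positive solution of \eqref{close}.

\medskip\noindent\emph{Step 4: assembling the solution.}
The cells with $k<-2$ and $l<-1$ are quadrilaterals. Each is the region between two graphs over the same $x$-interval. If the cells of a finite rectangular block are attached in order of increasing $k+l$, the upper boundary remains a graph, so they do not overlap. In the column $k=-2$ the right-moving fronts are parallel, as are the left-moving fronts in the row $l=-1$. We continue these fronts for all later times.

Since $X_{k,l}=O(\varrho^{\,j})$ and $Y_{k,l}=O(\varrho^{\,i})$, the vertices converge to a point as $k,l\to-\infty$. We take this point as the origin. As $l\to-\infty$, the right-moving polygonal fronts converge uniformly to a curve $\Gamma_+$ issuing from the origin. For each $i\le-2$, this curve has a segment of speed $c_2$ from the column $3i+1$ and a segment of speed $c_1$ from the column $3i+2$, both of duration $\varrho^{\,i}$. It ends with a ray of speed $c_2$. In particular, $\Gamma_+$ does not depend on $\epsilon$. In the same way, the left-moving fronts converge as $k\to-\infty$ to a curve $\Gamma_-$ independent of $\epsilon$.

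From the vertices of $\Gamma_+$, draw lines of velocity $-c_1$ back to $t=0$. Give the resulting strips the state $(0,0)$ below the columns $3i+1$, and $(1,0)$ below the columns $3i+2$. From the vertices of $\Gamma_-$, draw lines of velocity $c_2$ back to $t=0$. Give these strips the state $(0,1)$ below the rows $3j+1$, and $(0,0)$ below the rows $3j+2$. This defines a bounded function $(w,a)$ almost everywhere on $\R\times[0,\infty)$. Its initial data have compact support and do not depend on $\epsilon$.

To verify the equations across $\Gamma_\pm$ and at the origin, keep only the cells with $k\ge3J+1$ and $l\ge3J+2$. Prolong the parallel fronts in the lowest row and in the lowest column back to $t=0$. The result has finitely many fronts, all of them contacts or shocks from Step 1. It therefore satisfies \eqref{psys} and \eqref{entropy} with its own initial data.

As $J\to-\infty$, the prolonged fronts converge to the lines drawn above, and the total width of the prolonged strips with a value $\theta_m$ tends to zero. So these solutions and their initial data converge boundedly almost everywhere to $(w,a)$ and its initial data. Hence $(w,a)$ satisfies \eqref{psys} and \eqref{entropy}, including the initial-data terms.

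For large $t$, the set $\{x:0<s(x,t)<1\}$ consists of sections of the cells $(-2,3j)$. Its length is a fixed positive multiple of $\epsilon$. Different values of $\epsilon$ thus give different solutions.

\medskip\noindent\emph{Step 5: returning to the rod.}
By \eqref{psys}, there are Lipschitz functions $v,y$ with
\[
v_x=w,\qquad v_t=y_x=a,\qquad y_t=g(w),\qquad v(0,0)=0,\qquad y(0,0)=y_0 .
\]
Their initial values do not depend on $\epsilon$. Put $u:=u_0+\int_0^tw\dd\tau$. The support of $(w,a)$ lies in the union of a bounded set and two non-vertical strips. Hence $u$ and $y$ are bounded, uniformly for small $\epsilon$.

Finally, \eqref{psys} and the admissibility conditions are invariant under multiplication of $(w,a)$ by a positive constant. If this constant is small, the initial data are as close to rest as required, and $(y,u)$ stays in the region where $f_1=c_1^2$ and $f_2=c_2^2$. Then $(u,v,y)$ solves \eqref{rod} with $b=0$.
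\end{proof}
\end{document}
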